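\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathbf{K}}
\def\LL{\mathcal{L}}
\def\NN{\mathcal{N}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{Deterministic volume and integration in quasi-polynomial time for few convex quartic or even-power constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\K\subset[-1,1]^n$ be defined by $m$ convex polynomial inequalities of degree at most four, all strict at the origin, and let $L$ be the length of this description. We give a deterministic algorithm that computes the volume of $\K$ with relative error $\eps$ in time $\exp((m\eps^{-1}\log L)^{O(1)})$. For a single inequality, and for the integral of $e^{-V}$ with $V$ a convex quartic satisfying a given growth bound, the time is $\exp(\log^{O(1)}(L/\eps))$. The same bounds hold in every fixed degree for polynomials given as a convex quadratic plus a positive combination of even powers of affine functions. The dimension is part of the input, and no conditioning or sparsity is assumed. The algorithm drives an implicit Langevin scheme by a cubature formula of low degree. Its analysis shows that, for these two classes, the derivatives of order at least two of an isotropic potential have polylogarithmic size.
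\end{abstract}

\noindent{\bf Key words.} Volume; integration; convex semi-algebraic sets; moment matrices; cubature; derandomization.

\noindent{\bf AMS subject classifications.} 14P10, 52A38, 65D32, 68W25.

\section{Introduction}

Consider a compact basic semi-algebraic set
\begin{equation}\label{setk}
\K=\{x\in\R^n:\ g_j(x)\le0,\ j=1,\ldots,m\}.
\end{equation}
When $\K$ is convex, random sampling estimates its volume to small relative error in polynomial time. It is natural to ask whether knowledge of the polynomials $g_j$ can replace the randomness. This paper gives a positive answer, in quasi-polynomial time, for a small number of constraints taken from either of two classes. The first class contains every convex polynomial of degree at most four.

\medskip\noindent{\bf Background.}
The randomized algorithm is due to Dyer, Frieze and Kannan \cite{dfk}. For a body known only through an oracle, Elekes \cite{elekes} and B\'ar\'any and F\"uredi \cite{bf} showed that a deterministic algorithm needs exponentially many queries, even for a constant factor. Nearly matching algorithms exist; see Dadush \cite{dadush}, where derandomization for explicitly given bodies is recorded as a long-standing problem.

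Henrion, Lasserre and Savorgnan \cite{hls} introduced a deterministic method that works from the description (\ref{setk}). It bounds the moments of the Lebesgue measure on $\K$ by semidefinite programs in which one moment matrix is dominated by another. They observed that the method gains little from convexity and is accurate only in small dimension. Convergence rates \cite{kh,stl} and faster variants \cite{tlh,hl} have been found since, and Lairez, Mezzarobba and Safey El Din \cite{lms} compute many digits of the volume of a fixed set. These results concern the dependence on the accuracy. They do not give a relative error at a cost subexponential in $n$.

Deterministic relative approximations in high dimension are known under structural hypotheses. For example, Gunluk \cite{gunluk} treats a cube cut by a fixed number of separable monotone convex constraints, and Barvinok \cite{barvinok} treats certain Gaussian and exponential integrals and the associated volumes. We know of no earlier deterministic subexponential algorithm for the sublevel set of a general convex quartic.

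\medskip\noindent{\bf Contribution.}
We consider convex polynomials of degree at most four and, in any fixed degree, convex quadratics plus positive combinations of even powers of affine functions. All polynomials of an instance belong to the same class, and $L$ is the length of the input.

(a) Suppose that $\K\subset[-1,1]^n$ and that $g_j(0)<0$ for all $j$. Upper and lower bounds on $\vol(\K)$ with ratio $1+\eps$ can be computed in time $\exp((m\eps^{-1}\log L)^{O(1)})$. This is quasi-polynomial when $m$ and $1/\eps$ are polylogarithmic. If $m=1$, the time is $\exp(\log^{O(1)}(L/\eps))$. See Theorem \ref{th-volume}.

(b) The integral $\int e^{-V}dx$ can be computed with relative error $\eps$ within the latter time, given a radius beyond which $V\ge V(0)+1$. See Theorem \ref{th-integral}.

(c) Both results rest on a geometric fact, Theorem \ref{th-curv}. If $V$ is in either class and the measure with density proportional to $e^{-V}$ is isotropic, then the Hessian and the higher derivatives of $V$ have polylogarithmic norm at a typical point.

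The method has three steps. By (c), the Langevin diffusion of $V$ is close to a low-degree polynomial in the Gaussian noise that drives it. These polynomials therefore satisfy the implicit Euler recursion up to small polynomial residuals, and domination of moment matrices keeps the residuals small when the noise is replaced by a cubature formula. Finally, the recursion is stable for \emph{every} noise sequence, because $V$ is convex. In this approach convexity is essential: without it, the problem in (a) is NP-hard for one quartic (\S\ref{discussion}).

Several ingredients are borrowed. Cubature for diffusions is due to Lyons and Victoir \cite{lyons}. Polynomial approximation is the usual tool for analysing bounded independence \cite{braverman,kane}. The outer loops use Gaussian cooling \cite{cv} and exponential tilting, as in \cite{bh}. Other sources are indicated where they are used.

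\section{Notation, definitions and preliminary results}

Fix an even integer $D\ge4$. The letters $C,c$ denote positive constants that depend only on $D$ and may change from line to line. We write $a\lesssim b$ for $a\le C(\log L)^Cb$.

For a tensor $A$, let $|A|$ be its Hilbert--Schmidt norm, and let $A[u,B,\ldots]$ be its contraction with vectors or matrices, starting from the first index. Put $\|A\|=\sup_{|v|=1}|A[v]|$. This is the operator norm of $A$ as a map from the tensor product of its other factors to its first factor. For random tensors,
\[
\|A\|_q=(\E|A|^q)^{1/q},\qquad [A]_q=(\E\|A\|^q)^{1/q}.
\]
Projectors are orthogonal. Summation by parts on the positive and on the negative eigenvalues writes any symmetric $n\times n$ matrix as a combination of projectors,
\begin{equation}\label{layers}
A=\sum_ic_iP_i,\qquad \sum_i|c_i|\sqrt{\rank P_i}\le\sqrt{2+2\log n}\;|A|.
\end{equation}
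In particular, if $|\tr AP|\le b\sqrt{\rank P}$ for all projectors $P$, then $|A|\lesssim b$.

\medskip\noindent{\bf Admissible polynomials.} We work in one of the following classes.
\begin{itemize}
\item[(Q)] Convex polynomials of degree at most four. Here $D=4$.
\item[(P)] Polynomials given in the form $q+\sum_{i=1}^Nc_i\ell_i^{\,p_i}$, where $q$ is convex of degree at most two, $c_i>0$, $\ell_i$ is affine, and $p_i$ is even with $4\le p_i\le D$.
\end{itemize}
Members of the chosen class are called \emph{admissible}. Each class contains the convex quadratics and is closed under positive combinations and affine substitutions. Inputs are rational, and $L\ge10$ bounds their length as well as $n$, $m$ and $N$. In (Q), convexity is a promise and no certificate is required.

\subsection{Log-concave measures}

Given a convex polynomial $V$ with $e^{-V}$ integrable, let $\mu$ be the probability measure proportional to $e^{-V}dx$, and put
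\[
H=\nabla^2V,\qquad M=\E_\mu H,\qquad \LL=\Delta-\nabla V\cdot\nabla.
\]
The measure is \emph{isotropic} if it has mean $0$ and covariance $I$. Integration by parts gives $M=\E\nabla V\nabla V^T\succeq\operatorname{Cov}(\mu)^{-1}$ and, for polynomials $f$,
\begin{equation}\label{bochner}
\E(\LL f)^2=\E|\nabla^2f|^2+\E H[\nabla f,\nabla f].
\end{equation}
We refer to \cite{bgl} for standard facts on diffusion semigroups. We also use the following results.

\begin{itemize}
\item[(F1)] (Klartag \cite{klartag}.) An isotropic log-concave measure on $\R^n$ satisfies $\Var f\le c_P\E|\nabla f|^2$, with $1\le c_P\le C\log(2n)$.
\item[(F2)] (Carbery and Wright \cite{cw}.) Under a log-concave probability measure, a polynomial $F$ of degree $k$ with values in a normed space satisfies $(\E\|F\|^q)^{1/q}\le(Cq)^k\E\|F\|$ for $q\ge1$.
\item[(F3)] (Huang and Tropp \cite{ht}.) Under a Poincar\'e inequality with constant $c_P$, a symmetric-matrix-valued map $F$ satisfies, for integers $q\ge2$,
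\[
\E\tr(F-\E F)^{2q}\le(Cq^2c_P)^q\;\E\tr\Big(\sum_i(\partial_iF)^2\Big)^q.
\]
\item[(F4)] (Brascamp and Lieb \cite{brascamp}.) If $H\succ0$, then $\Var_\mu f\le\E_\mu H^{-1}[\nabla f,\nabla f]$.
\item[(F5)] (Lov\'asz and Vempala \cite[\S5]{lv}.) An isotropic log-concave density $f$ on $\R^m$ satisfies $f(0)\ge e^{-Cm}$, $\sup f\le e^{Cm}f(0)$, and $|\log f(u)-\log f(0)|\le Cm|u|$ for $|u|\le c$.
\end{itemize}

Two consequences will be needed. Let $F$ have degree at most two and order at most $2n^2$, and let the measure be isotropic and log-concave. Taking $q$ of order $\log(2n)$ in (F3) and applying (F1) and (F2) gives
\begin{equation}\label{matrix}
[F-\E F]_2^2\lesssim\E\Big\|\sum_i(\partial_iF)^2\Big\|.
\end{equation}
Next, let $\deg F\le2D$ and $\deg f\le k$, where $k\ge1$. H\"older's inequality and (F2) give
\begin{equation}\label{product}
(\E\|F\|^2|f|^2)^{1/2}\le[F]_{4k}\|f\|_2^{1-1/k}\|f\|_4^{1/k}\le Ck^{2D}[F]_2\|f\|_2.
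\end{equation}

\subsection{Two preliminary results}

Let $\gamma$ be the standard Gaussian measure on $\R^k$. For a probability measure $\nu$ on $\R^k$, let $M_s(\nu)$ be its moment matrix in the orthonormal Hermite basis of the polynomials of degree at most $s$.

\begin{lem}\label{cubature}
Given $k,s$ and $0<\delta<1/4$, one can construct in time $\exp(C(s\log(k/\delta))^C)$ a list of rational points whose uniform measure $\nu$ satisfies $\|M_s(\nu)-I\|\le\delta$. Hence, if $\deg f\le s$,
\begin{equation}\label{dominate}
\|f\|_{L^2(\nu)}\le2\|f\|_{L^2(\gamma)},\qquad|\E_\nu f-\E_\gamma f|\le\delta\|f\|_{L^2(\gamma)}.
\end{equation}
\end{lem}

\begin{proof}
Let $b=\lceil Cs^2\log(k/\delta)\rceil$. Round to $b$ binary places the Gaussian quantiles at the levels $(i+\frac12)2^{-b}$, $0\le i<2^b$. These points have size $O(\sqrt b)$, and their distribution function is within $2^{1-b}$ of the Gaussian one. Their moments up to order $2s$ are therefore correct to within $2^{-b/2}$.

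Index these points by the field with $2^b$ elements. The values at $k$ distinct arguments of a random polynomial of degree less than $2s$ over this field are uniform and $2s$-wise independent. This gives a list of $2^{2sb}$ points of $\R^k$. Each entry of $M_s(\nu)$ involves at most $2s$ coordinates, so its error is at most $(Cs)^{Cs}2^{-b/2}$. The matrix has order at most $(k+1)^s$, and the claim follows.
\end{proof}

We must approximate in $L^q$ with $q>2$, where truncation of the Hermite series is not adequate. The first half of the next proof is a Gaussian version of the tail-space estimate of Mendel and Naor \cite{mn}.

\begin{lem}\label{approx}
Fix $q\ge4$ and $a\ge1$. Let $\xi\sim\gamma$, let $\omega$ be independent of $\xi$, and let $F(\xi,\omega)$ be scalar and smooth in $\xi$. Suppose that $W\ge2$ and
\[
\|F\|_{2q}\le W,\qquad\|\nabla_\xi^jF\|_2\le(jW)^{aj}\quad(j\ge1).
\]
For $0<\zeta<1/4$ there is a polynomial $Q$ in $\xi$, with coefficients depending on $\omega$, such that $\|F-Q\|_q\le\zeta$ and $\deg Q\le(W\log(1/\zeta))^{C}$. Here $C$ depends only on $q$ and $a$.
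\end{lem}

\begin{proof}
Let $\NN$ multiply the Hermite component of degree $i$ in $\xi$ by $i$, and let $q'=q/(q-1)$. Suppose that $\|f\|_{q'}\le1$ and that $f$ has no component of degree at most $d$. By Stein's theorem \cite[Ch.~III]{stein}, $z\mapsto e^{-z\NN}f$ is holomorphic with $L^{q'}$ norm at most $1$ in the sector $|\arg z|<\pi/q$. Hypercontractivity, applied for each $\omega$, bounds this norm by $e^{-d}$ on the ray $[2q,\infty)$.

The map $u=(z/2q)^q$ sends the sector minus this ray to $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. There the harmonic measure of $[1,\infty)$ at $u\in(0,1)$ is $\frac2\pi\arcsin\sqrt u$. By the two-constants theorem, for $0<t\le1$,
\[
\|e^{-t\NN}f\|_{q'}\le\vartheta:=\exp\big(-\tfrac d2(t/2q)^{q/2}\big).
\]
By duality, for every $G\in L^q$, the $L^q$ distance from $e^{-t\NN}G$ to the polynomials of degree at most $d$ is at most $\vartheta\|G\|_q$.

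If $F_i$ are the Hermite components of $F$, then $\|\nabla^jF\|_2^2=\sum_ii(i-1)\cdots(i-j+1)\|F_i\|_2^2$. Hence
\[
\|\NN^jF\|_2\le(4j)^j\|F\|_2+2^j\|\nabla^{2j}F\|_2\le(jW)^{C_0j}
\]
for some $C_0=C_0(a)$. Put $t=8^{-q}(jW)^{-C_0}$ and $R=(1-e^{-t\NN})^jF$. Then $\|R\|_2\le8^{-qj}$ and $\|R\|_{2q}\le2^jW$. Interpolation, with weight $1/(q-1)$ on $L^2$, gives $\|R\|_q\le4^{-j}W$. By the binomial formula, $F-R=e^{-t\NN}G$ with $\|G\|_q\le2^jW$. Take $j=\lceil\log(2W/\zeta)\rceil$, and then $d$ such that $\vartheta2^jW\le\zeta/2$.
\end{proof}

\section{Main result}

We first bound the derivatives of an admissible potential. We then approximate its Langevin diffusion by polynomials and deduce a cubature algorithm for expectations. Integrals and volumes are treated last.

\subsection{Derivatives of an isotropic potential}

In this subsection $V$ is admissible, possibly with real coefficients, $\mu$ is isotropic, and $x\sim\mu$. Of $L$ we use only that it bounds $n$ and $N$. Put $\Lambda=\|M\|\ge1$ and $U(x)=\nabla^3V(x)$.

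The first lemma uses the Pr\'ekopa--Leindler inequality in the manner of Bobkov and Ledoux \cite{bl}.

\begin{lem}\label{posterior}
Let $\varphi:\R^n\to\R_+$ be convex, with $\frac12V(z+u)+\frac12V(z-u)-V(z)\ge\varphi(u)$ for all $z,u$. For each projector $P$ of rank $r$ there is a random vector $b$ such that $\E bb^T\succeq P/2$ and $\E\varphi(b/2)\le r/4$.
\end{lem}

\begin{proof}
Let $\varphi^*$ be the convex conjugate. The Pr\'ekopa--Leindler inequality for $e^{\pm\theta\cdot x-V}$ gives $\E e^{\theta\cdot x}\,\E e^{-\theta\cdot x}\le e^{2\varphi^*(\theta)}$. The second factor is at least $1$. Thus a probability measure $\mu'$ with mean $b$ has relative entropy
\[
\mathrm{KL}(\mu'\|\mu)\ge\sup_\theta\,(\theta\cdot b-2\varphi^*(\theta))=2\varphi(b/2).
\]
Apply this to the law of $x$ given $y=Px+Z$, where $Z\sim N(0,P)$ is independent of $x$, so that $b=\E[x|y]$. The average relative entropy is the mutual information, which is at most $\E|Px|^2/2=r/2$. The covariance of $b$ dominates that of the best linear estimator $y/2$, which is $P/2$.
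\end{proof}

\begin{lem}\label{resolvent}
For $\lambda\ge1$, the matrix $\rho(x)=\lambda(H(x)+\lambda I)^{-1}$ satisfies $\E\rho\succeq I/(4c_P)$. Moreover,
\begin{equation}\label{close}
\Lambda\lesssim1+\sup_{|v|=1}\|U[v]\|_2.
\end{equation}
\end{lem}

\begin{proof}
Let $\lambda_0=1/(2c_P)$ and $y=\sqrt{\lambda_0}\,x+Z$, with $Z$ an independent standard Gaussian. For a unit vector $v$, put $\phi(y)=\E[v\cdot x|y]$ and $\psi(x)=\E[\phi(y)|x]$. Gaussian integration by parts gives $|\nabla\psi|^2\le\lambda_0\E[\phi^2|x]$. By (F1),
\[
\E\phi^2=\E(v\cdot x)\psi\le(c_P\lambda_0\E\phi^2)^{1/2},
\]
so $\E\phi^2\le1/2$ and $\E\Var(v\cdot x|y)\ge1/2$. The potential of $x$ given $y$ has Hessian $H+\lambda_0I$. By (F4), $\E(H+\lambda_0I)^{-1}\succeq I/2$. The first claim follows because $\rho$ increases with $\lambda$.

Now take $\lambda=1$ and a unit vector with $Mv=\Lambda v$. Then
\[
\Lambda(\E\rho)v=\E\rho Hv-\E\rho(H-M)v.
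\]
Here $\|\rho\|\le1$ and $\|\rho H\|\le1$, while $\|(H-M)v\|_2^2\le c_P\|U[v]\|_2^2$ by (F1).
\end{proof}

By (\ref{close}), it is enough to bound $U[v]$ by a power of $\Lambda$ smaller than one.

\begin{thm}\label{th-curv}
If $V$ is admissible and $\mu$ is isotropic, then $[\nabla^kV]_2\lesssim1$ for $2\le k\le D$.
\end{thm}

\begin{proof}[Proof for class {\rm(Q)}]
Let $S=U(0)$ and $T=\nabla^4V$. Then $U(x)=S+T[x]$ and $M=H(0)+\frac12T[I]$. Convexity gives $T[u,u]\succeq0$ for every $u$, and so $H(0)\preceq\Lambda I$ and $T[I]\preceq2\Lambda I$. For $B\succeq0$ the quadratic $s\mapsto H(x+sy)[B]$ is nonnegative. Therefore
\begin{equation}\label{disc}
U(x)[y,B]^2\le2\,H(x)[B]\;T[y,y,B].
\end{equation}
Taking $x=0$ and $B$ a projector, and using (\ref{layers}), gives the preliminary bound $\|S\|\lesssim\Lambda$.

\smallskip\noindent{\em Step 1: $|T[A,B]|\lesssim|A||B|$ for all matrices $A,B$.}
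The form $\varphi(u)=T[u,u,u,u]/24$ satisfies the hypothesis of Lemma \ref{posterior}. Expanding the inequality $\varphi(u+u')+\varphi(u-u')\le16(\varphi(u)+\varphi(u'))$, and then rescaling $u$ and $u'$, gives
\[
T[u,u,u',u']\le C\sqrt{\varphi(u)\varphi(u')}.
\]
For projectors $P,P'$ of ranks $r,r'$, take independent vectors $b,b'$ from that lemma. Then
\[
0\le T[P,P']\le4\,\E T[b,b,b',b']\le C\sqrt{rr'}.
\]
Now use (\ref{layers}) and the symmetry of $T$.

\smallskip\noindent{\em Step 2: $\|T\|\lesssim\sqrt\Lambda$.}
Fix a unit vector $v$, and let $A=T[v]$ and $f=|A|$. The matrix $\Gamma_{ab}=\sum_{c,d}A_{acd}A_{bcd}$ has trace $f^2$, so its $i$th largest eigenvalue is at most $f^2/i$. Let $P_j$ project on the eigenvectors with $2^j\le i<2^{j+1}$, and let $\Pi_j=P_0+\cdots+P_j$. Put $B_j=A[P_j\cdot,\Pi_j\cdot,\Pi_j\cdot]$. By symmetry $f^2\le3\sum_j|B_j|^2$, so we may fix $j$ with $f^2\lesssim|B_j|^2$.

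Let $y,z\sim N(0,\Pi_j)$ be independent, and let $w=B_j[\cdot,y,z]$. Then
\[
|B_j|^2=\E T[v,w,y,z],\qquad|\E ww^T|\le|P_j\Gamma P_j|\le2^{-j/2}f^2.
\]
Given $z$, we have $w=B_zy$ for a matrix $B_z$ with $\E|B_z|^2\le f^2$. Wick's formula, Step 1 and $|\Pi_j|\le2^{(j+1)/2}$ give
\[
\E T[w,w,y,y]=T[\E ww^T,\Pi_j]+2\,\E T[B_z,B_z]\lesssim f^2.
\]
The same bound holds with $z$ in place of $y$. Put $u_\pm=y\pm z$. Since $T[u_\pm,u_\pm]\succeq0$, polarization and the Cauchy--Schwarz inequality give
\[
4|B_j|^2\le\Big(\sum_\pm\E T[v,v,u_\pm,u_\pm]\Big)^{1/2}\Big(\sum_\pm\E T[w,w,u_\pm,u_\pm]\Big)^{1/2}\lesssim\sqrt\Lambda\,f.
\]
Thus $f\lesssim\sqrt\Lambda$.

We record two consequences. View $T_i=T[e_i]$ as an $n\times n^2$ matrix. Steps 2 and 1 say that $\|\sum T_iT_i^T\|\lesssim\Lambda$ and $\|\sum T_i^TT_i\|\lesssim1$. Apply (\ref{matrix}) to the symmetric dilation of $T[x]$. Do the same for $T[u]$, where $u\sim N(0,P)$ and $P$ is a projector, and then apply (\ref{matrix}) to $T[u,u]$. This gives
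\begin{equation}\label{fluct}
[T[x]]_2\lesssim\sqrt\Lambda,\qquad[T[u,u]-T[P]]_2\lesssim\sqrt\Lambda.
\end{equation}

\smallskip\noindent{\em Step 3: for all $x$ and all symmetric $B$,}
\begin{equation}\label{cross}
\sum_i\tr(\partial_iH\,B\,\partial_iH\,B)\lesssim(\Lambda^{7/4}+\|T[x]\|^2)\,|B|^2.
\end{equation}
Let $P$ have rank $r$, and let $Q$ project on the eigenvectors of $T[P]$ with eigenvalue larger than $\sqrt\Lambda$. By Step 1, $|T[P]|^2\lesssim r$, so $\rank Q\lesssim r/\Lambda$. Hence
\[
|S[Q\cdot,P\cdot,P\cdot]|^2\le\|S\|^2\rank Q\lesssim\Lambda r.
\]
Let $Q'=I-Q$ and $u\sim N(0,P)$. By (\ref{disc}) at $x=0$,
\[
|Q'S[u,u]|^2\le2\Lambda|u|^2\big(\sqrt\Lambda+\|T[u,u]-T[P]\|\big).
\]
The left side has expectation at least $2|S[Q'\cdot,P\cdot,P\cdot]|^2$. With (\ref{fluct}), we obtain $|S[\cdot,P\cdot,P\cdot]|^2\lesssim\Lambda^{3/2}r$.

Now let $P,P'$ have ranks $r\le r'$. The quantity $|S[\cdot,P\cdot,P'\cdot]|^2$ is at most $\|S\|^2r\lesssim\Lambda^2r$. It is also $\lesssim\Lambda^{3/2}r'$, by the last bound applied to the sum of the two ranges. The geometric mean of these bounds is $\Lambda^{7/4}\sqrt{rr'}$. The corresponding quantity for $T[x]$ is at most $\|T[x]\|^2r$. Since
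\[
\sum_i\tr(\partial_iH\,P\,\partial_iH\,P')=|U(x)[\cdot,P\cdot,P'\cdot]|^2,
\]
inequality (\ref{cross}) follows from (\ref{layers}).

\smallskip\noindent{\em Step 4: $\|S\|\lesssim\Lambda^{15/16}$.}
Fix a unit vector $v$. Let $A=S[v]$ and $\hat A=(A^2)^{1/2}$. With $\rho$ as in Lemma \ref{resolvent}, write $\bar\rho=\E\rho$ and $\tilde\rho=\rho-\bar\rho$. Then
\[
\E\tr(\rho A\rho A)=\tr(\bar\rho A\bar\rho A)+\E\tr(\tilde\rho A\tilde\rho A)\ge\frac{|A|^2}{16c_P^2}-\E|\hat A^{1/2}\tilde\rho\hat A^{1/2}|^2.
\]
We have $\partial_i\rho=-\lambda^{-1}\rho(\partial_iH)\rho$. Apply (F1), then (\ref{cross}) with $B=\rho\hat A\rho$, and then (\ref{fluct}). The last expectation is seen to be $\lesssim\lambda^{-2}\Lambda^{7/4}|A|^2$. We can therefore choose $\lambda\lesssim\Lambda^{7/8}$ so that
\begin{equation}\label{lower}
|A|^2\lesssim\E\tr(\rho A\rho A).
\end{equation}
For a projector $P$ of rank $r$, we have $H[\rho P\rho]\le\lambda r$ and $T[v,v,\rho P\rho]\le2\Lambda$. Thus (\ref{disc}) and (\ref{layers}) give $|U(x)[v,\rho A\rho]|\lesssim\sqrt{\lambda\Lambda}\,|A|$. Also $A=U(x)[v]-T[v,x]$ and $\E|T[v,x]|^2\le\|T\|^2$. Hence
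\[
\E\tr(\rho A\rho A)\lesssim(\sqrt{\lambda\Lambda}+\sqrt\Lambda)\,|A|.
\]
Together with (\ref{lower}), this proves Step 4.

\smallskip
Steps 2 and 4 and (\ref{close}) give $\Lambda\lesssim\Lambda^{15/16}$, and so $\Lambda\lesssim1$. It follows that $\|T\|\lesssim1$ and, by (\ref{fluct}), that $[U]_2\lesssim1$. Finally (\ref{matrix}) gives $[H-M]_2\lesssim[U]_2$.
\end{proof}

\begin{proof}[Proof for class {\rm(P)}]
Absorb $c_i$ into $\ell_i$ and discard zero terms. Put $a_i=\nabla\ell_i$, $s_i=\|\ell_i\|_2\ge|a_i|$ and $\chi(x)=\max_i(1+|\ell_i(x)|/s_i)^D$. By (F2), $\|\chi\|_2\lesssim1$. Also
\begin{equation}\label{frame}
\sum_is_i^{p_i-2}a_ia_i^T\preceq M\preceq\Lambda I.
\end{equation}
Let $P$ have rank $r$. Lemma \ref{posterior} with $\varphi(u)=\sum_i(a_i\cdot u)^{p_i}$, followed by Jensen's inequality, gives $\sum_i|Pa_i|^{p_i}\le Cr$. For $\theta=(p-4)/(p-2)$ we have $s^{p-4}t^4=(s^{p-2}t^2)^\theta(t^p)^{1-\theta}$. H\"older's inequality, applied separately for each exponent $p$, gives
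\[
\sum_is_i^{p_i-4}|Pa_i|^4\le C\Lambda^{1-2/(D-2)}r.
\]
For a unit vector $v$, the Cauchy--Schwarz inequality and (\ref{frame}) now give
\[
|U(x)[v,P]|\le C\chi\sum_is_i^{p_i-3}|a_i\cdot v||Pa_i|^2\le C\chi\Lambda^{1-1/(D-2)}\sqrt r.
\]
By (\ref{layers}) and (\ref{close}), $\Lambda\lesssim1$.

If $B$ is a tensor of order $k-1$ with $|B|=1$, the powers contribute to $\nabla^kV(x)[v,B]$ at most
\[
C\chi\sum_is_i^{p_i-2}|a_i\cdot v|\,|B[a_i]|\le C\chi\Lambda,
\]
again by (\ref{frame}). The Hessian of the quadratic part is at most $M$.
\end{proof}

\begin{cor}\label{markov}
Under the same hypotheses, a tensor-valued polynomial $f$ of degree at most $k$ satisfies $\|\nabla f\|_2\lesssim k^C\|f\|_2$.
\end{cor}

\begin{proof}
It suffices to treat scalar $f$. Let $B_k$ be the best constant in $\|\nabla f\|_2^2\le B_k\|f\|_2^2$, so that $B_0=0$. By (\ref{bochner}), (\ref{product}) and the theorem, $\|\LL f\|_2^2\le(B_{k-1}+b_k)\|\nabla f\|_2^2$ with $b_k\lesssim k^{2D}$. Since $\|\nabla f\|_2^2\le\|f\|_2\|\LL f\|_2$, we get $B_k\le B_{k-1}+b_k$.
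\end{proof}

By an affine change of variables, the theorem, its corollary and (F1) remain valid when the covariance lies between $I/5$ and $5I$.

\subsection{Polynomial approximation of the Langevin diffusion}\label{diffusion}

Assume that $V$ is admissible, that the mean of $\mu$ has norm at most $2$, and that its covariance lies between $I/5$ and $5I$. Let $p$ be a real polynomial of degree at most $D$ with $\|p\|_{L^2(\mu)}\le2\Theta$, where $\Theta\ge1$. Let $1/\delta\ge L\Theta$ be an integer, and put
\[
h=\delta^4,\qquad K=\delta^{-6},\qquad\tau=Kh=\delta^{-2},\qquad W=\Theta\log(1/\delta).
\]
In this subsection and the next, $a\lesssim b$ means $a\le W^Cb$.

Consider the stationary diffusion
\begin{equation}\label{sde}
X_t=X_0-\int_0^t\nabla V(X_s)\,ds+\sqrt2B_t,\qquad X_0\sim\mu.
\end{equation}
Write $B_{jh}-B_{(j-1)h}=\sqrt h\,\xi_j$. The vector $\xi=(\xi_1,\ldots,\xi_K)$ is standard Gaussian. Let $\omega$ consist of $X_0$ and the Brownian bridges between the times $jh$; it is independent of $\xi$. Since $\nabla V$ is monotone, (\ref{sde}) has a global solution for every continuous path. For $t\le\tau$, this solution is a function of $(\xi,\omega)$ that is smooth in $\xi$.

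Define $J_{s,t}$ by $\partial_tJ_{s,t}=-H(X_t)J_{s,t}$ and $J_{s,s}=I$. Convexity gives $\|J_{s,t}\|\le1$. The Hessian may be nearly singular, but its time averages still force contraction. The proof adapts the persistent excitation argument of adaptive control \cite{anderson}.

\begin{lem}\label{contract}
For $q\ge2$ and $t\le\tau$, we have $\int_0^t[J_{s,t}]_q\,ds\le(qW)^C$.
\end{lem}

\begin{proof}
Put $\zeta=\delta^{3q+1}$. By (F1) and Theorem \ref{th-curv}, there is $t_0\in[1,(qW)^C]$ such that
\[
\|\E[H(X_t)|X_0]-M\|_2\le\zeta\qquad(t\ge t_0-1).
\]
Let $G=\int_0^{t_0}\|H(X_t)\|dt$. By (F2), $\|G\|_r\le(rqW)^C$ for all $r\ge1$. Taking $r$ of order $\log(1/\zeta)$, we find $G_0\le(qW)^C$ with $\E(1+G^2)1_{G>G_0}\le\zeta$.

Let $v_0$ depend only on the past, with $|v_0|\le1$. Put $v_t=J_{0,t}v_0$ and
\[
\Delta_0=|v_0|^2-|v_{t_0}|^2=2\int_0^{t_0}H(X_t)[v_t,v_t]\,dt.
\]
Since $|Hv|^2\le\|H\|H[v,v]$, we have $|v_t-v_0|^2\le G\Delta_0/2$ for $t\le t_0$. Consequently
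\[
\int_0^{t_0}H(X_t)[v_0,v_0]\,dt\le(1+G^2)\Delta_0.
\]
Keep only the last unit of time on the left, take expectations, and use $M\succeq I/5$. This gives
\[
\tfrac15\E|v_0|^2-\zeta\le(1+G_0^2)\,\E\Delta_0+\zeta.
\]
Iterate over consecutive intervals of length $t_0$, and sum over a basis of initial vectors:
\[
\E\|J_{0,t}\|^q\le\min\Big\{1,\ n\exp\Big(-\frac{\lfloor t/t_0\rfloor}{5+5G_0^2}\Big)+10n\zeta\Big\}.
\]
Take the $q$th root and integrate. The result follows from stationarity and $\tau(10n\zeta)^{1/q}\le4\delta$.
\end{proof}

\begin{prop}\label{lowdegree}
There is $d\lesssim1$ with the following property. For $t\le\tau$ and $0\le u\le1$, each coordinate of $X_t$, and the variable $e^{\ii up(X_t)}$, is within $\delta^7$ in $L^{8D}$ of a polynomial in $\xi$ of degree at most $d$, with coefficients depending on $\omega$.
\end{prop}

\begin{proof}
Derivatives of $X_t$ are taken in $\xi$. A variation of $\xi$ changes $B$ by a path whose time derivative has the same norm in $L^2[0,\tau]$. Hence $\|\nabla X_t\|^2\le2\int_0^t\|J_{s,t}\|ds$. For $k\ge2$, differentiation of (\ref{sde}) gives
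\[
\|\nabla^kX_t\|\le\sum_\pi\int_0^t\|J_{s,t}\|\,\|\nabla^{|\pi|+1}V(X_s)\|\prod_{b\in\pi}\|\nabla^{|b|}X_s\|\,ds,
\]
where $\pi$ runs over the partitions of $\{1,\ldots,k\}$ into at least two blocks.

Substitute this inequality into itself until only first derivatives remain. The result is a sum over at most $(2k)^{2k}$ rooted trees, each with $k$ labelled leaves and fewer than $k$ inner vertices. Each term is a multiple time integral of a product of at most $3k$ factors. Apply Minkowski's inequality, and then H\"older's inequality with exponent $3kq$ on each factor. The derivatives of $V$ are bounded by Theorem \ref{th-curv} and (F2), since $X_s\sim\mu$. The leaves and the time integrals are bounded by Lemma \ref{contract}. We obtain
\[
[\nabla^kX_t]_q\le(qkW)^{Ck}\qquad(k\ge1,\ q\ge2).
\]
With sums now over all partitions, the chain rule gives
\[
|\nabla^k(p\circ X_t)|\le\sum_\pi|\nabla^{|\pi|}p(X_t)|\prod_{b\in\pi}\|\nabla^{|b|}X_t\|,\qquad
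|\nabla^ke^{\ii up(X_t)}|\le\sum_\pi\prod_{b\in\pi}|\nabla^{|b|}(p\circ X_t)|.
\]
By Corollary \ref{markov}, (F2) and H\"older's inequality, both have $L^q$ norm at most $(qkW)^{Ck}$. Lemma \ref{approx} now applies.
\end{proof}

\subsection{A cubature algorithm for expectations}

Call $\mu$ \emph{round} if its mean has norm at most $1$ and its covariance lies between $I/4$ and $4I$.

\begin{thm}\label{th-core}
Let $V$ be admissible and $\mu$ round. Let $p$ be a real polynomial of degree at most $D$ with $\|p\|_{L^2(\mu)}\le\Theta$, where $\Theta\ge1$ is given. For $0<\eta<1/2$, one can compute $\E_\mu e^{\ii p}$ to within $\eta$ in deterministic time $\exp((\Theta\log(L/\eta))^C)$.
\end{thm}

\begin{proof}
Take $1/\delta=\lceil L\Theta/\eta\rceil^{C_1}$, with $C_1$ a large integer constant. Replace $V$ by $V+\delta|x|^2/2$. The relative density of the new measure is at most $2$ and is within $Cn\delta$ of $1$ in $L^2$. Thus the answer changes by at most $Cn\delta$, the assumptions of \S\ref{diffusion} hold, and now $H\succeq\delta I$.

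Let $d$ be as in Proposition \ref{lowdegree}, and let $\nu$ be the measure of Lemma \ref{cubature} on $\R^{nK}$ with $s=2Dd$. For each point $\xi$ of its list, solve
\begin{equation}\label{euler}
Y_0=0,\qquad Y_j+h\nabla V(Y_j)=Y_{j-1}+\sqrt{2h}\,\xi_j\quad(1\le j\le K).
\end{equation}
The algorithm returns $\E_\nu e^{\ii p(Y_K)}$.

For the analysis, let $\|\cdot\|_{q,\nu}$ denote the $L^q$ norm when $\xi\sim\nu$ and $\omega$ is independent with its original law. Other norms refer to Gaussian $\xi$. Applying (\ref{dominate}) for each $\omega$ gives $\|f\|_{2,\nu}\le2\|f\|_2$ for polynomials in $\xi$ of degree at most $s$.

\smallskip\noindent{\em The trajectory.}
Take $Q_0=X_0$ and real polynomial vectors $Q_j$ of degree at most $d$ with $\|Q_j-X_{jh}\|_{8D}\le\delta^6$. Define the polynomials
\[
R_j=Q_j+h\nabla V(Q_j)-Q_{j-1}-\sqrt{2h}\,\xi_j.
\]
With $X$ in place of $Q$, this expression equals $\int_{(j-1)h}^{jh}(\nabla V(X_{jh})-\nabla V(X_t))dt$. Its $L^2$ norm is $\lesssim h^{3/2}\sqrt n$, by the stationary inequality $\E|f(X_t)-f(X_0)|^2\le2t\,\E_\mu|\nabla f|^2$. Taylor's formula at $X_{jh}$ gives $\|\nabla V(Q_j)-\nabla V(X_{jh})\|_2\lesssim\delta^6$. Therefore
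\[
\|R_j\|_{2,\nu}\le2\|R_j\|_2\lesssim\delta^6\sqrt n.
\]
For every $\xi$, the bound $H\succeq\delta I$ implies
\begin{equation}\label{stable}
(1+\delta h)|Y_j-Q_j|\le|Y_{j-1}-Q_{j-1}|+|R_j|.
\end{equation}
Since $\delta h=\delta^5$ and $K=\delta^{-6}$, summation gives $\|Y_K-Q_K\|_{2,\nu}\lesssim\delta\sqrt n$.

Put $P=p(Q_K)$. Taylor's formula and Corollary \ref{markov} give $\|P-p(X_\tau)\|_4\lesssim\delta^6$ and $\|\nabla^kp(Q_K)\|_4\lesssim1$ for $0\le k\le D$. Treating the cases $|Y_K-Q_K|\le1$ and $|Y_K-Q_K|>1$ separately, we find
\[
|e^{\ii p(Y_K)}-e^{\ii P}|\le|Y_K-Q_K|\Big(2+\sum_{k=1}^D|\nabla^kp(Q_K)|\Big).
\]
It follows that $\|e^{\ii p(Y_K)}-e^{\ii P}\|_{1,\nu}\lesssim\delta\sqrt n$.

\smallskip\noindent{\em The exponential.}
For $0\le j\le1/\delta$, let $\Phi_j$ be the approximant of $e^{\ii j\delta p(X_\tau)}$ from Proposition \ref{lowdegree}, with $\Phi_0=1$. The polynomial $r_j=\Phi_{j+1}-(1+\ii\delta P)\Phi_j$ satisfies $\|r_j\|_2\lesssim\delta^2$. Since $P$ is real,
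\[
\|\Phi_{j+1}-e^{\ii\delta P}\Phi_j\|_{1,\nu}\le\|r_j\|_{2,\nu}+\delta^2\|P^2\|_{2,\nu}\|\Phi_j\|_{2,\nu}\lesssim\delta^2.
\]
Summing over $j$ gives $\|\Phi_{1/\delta}-e^{\ii P}\|_{1,\nu}\lesssim\delta$. By (\ref{dominate}), the means of $\Phi_{1/\delta}$ under $\nu$ and under $\gamma$ differ by at most $2\delta$. The latter mean is within $\delta^7$ of $\E_\mu e^{\ii p}$. The total error is at most $W^Cn\delta$, which is less than $\eta/2$ if $C_1$ is large.

\smallskip\noindent{\em The cost.}
Each step of (\ref{euler}) minimizes a strongly convex polynomial. The ellipsoid method \cite{gls} does this to accuracy $\delta^6$ in polynomial time, and we round the result to that precision. This adds $O(\delta^6)$ to the right side of (\ref{stable}) and changes no estimate. There are $K$ steps for each of $\exp(W^C)$ points.
\end{proof}

Apply the theorem to $up$, with $u$ a fixed power of $\eta/(L\Theta)$, and expand $\sin up$ and $\cos up$, bounding the remainders by (F2). This shows that
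\begin{equation}\label{moments}
\E_\mu p\text{ and }\E_\mu p^2\text{ can be computed to within }\eta\text{ in time }\exp(\log^C(L\Theta/\eta)).
\end{equation}

\subsection{Integration of a log-concave weight}

\begin{thm}\label{th-integral}
Let $V$ be admissible, and let the input include a number $R\ge1$ such that $V(x)\ge V(0)+1$ for $|x|\ge R$. For $0<\eps<1/2$, one can compute $\log\int_{\R^n}e^{-V}dx$ to within $\eps$ in deterministic time $\exp(\log^C(L/\eps))$. The algorithm also finds affine coordinates in which $\mu$ is round.
\end{thm}

\begin{proof}
Use the ellipsoid method to minimize $V$ to within $1$ on the ball of radius $R$. After a translation and the subtraction of a constant, we have $V(0)=0$ and $V\ge-1$. By convexity, $|x|\le CR(V(x)+2)$.

For $s\ge0$, let $V_s=V+s|x|^2$, with integral $Z_s=\int e^{-V_s}dx$ and measure $\mu_s$. Since $V_s(x/2)\le V_s(x)/2$, we have
\begin{equation}\label{expmom}
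\E_{\mu_s}e^{V_s/2}\le2^n.
\end{equation}
At $s_0=2^{L^C}\eps^{-2}$, the factor $e^{-V}$ is within $c\eps$ of $1$ in $L^2(N(0,I/(2s_0)))$. This gives $Z_{s_0}$ to the required accuracy, and nearly isotropic coordinates for $\mu_{s_0}$. At $s_1=\eps2^{-L^C}$, by (\ref{expmom}), the factor $e^{-s_1|x|^2}$ is within $c\eps$ of $1$ in $L^2(\mu_0)$. It is therefore enough to reach $s_1$.

Decrease $s$ by factors $1-\kappa$, where $\kappa=(\eps/L)^{C}$. Since $s|x|^2\le V_s+1$, (\ref{expmom}) shows that the relative density of two consecutive measures is within $C\kappa n$ of $1$ in $L^2$. By (F2), coordinates that are nearly isotropic for one measure make the next one round. In those coordinates, use (\ref{moments}) to compute its first and second moments to within $c/n$, and update the coordinates. Compute also $e(s)=\E_{\mu_s}s|x|^2$ to within $\kappa$, which is possible because $\|s|x|^2\|_2\le Cn$.

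We have $d\log Z_s/d\log s=-e(s)$, and $e(s)$ varies by at most $C\kappa n^2$ over one step. A Riemann sum thus gives $\log(Z_{s_1}/Z_{s_0})$ with error at most $C\kappa n^2\log(s_0/s_1)$, which is less than $\eps/2$ for a suitable exponent in $\kappa$. There are $(L/\eps)^C$ steps.

By (\ref{expmom}) and $\operatorname{Cov}(\mu_s)\succeq(\E\nabla^2V_s)^{-1}$, all means, covariances and inverse covariances have norm at most $2^{L^C}\eps^{-2}$. So each coordinate change can be rounded to $(L+\log(1/\eps))^C$ bits.
\end{proof}

\subsection{Computing the volume of $\K$}

\begin{thm}\label{th-volume}
Let $\K$ be as in {\rm(\ref{setk})}, where the $g_j$ all belong to class {\rm(Q)} or all belong to class {\rm(P)}. Assume that $\K\subset[-1,1]^n$ and that $g_j(0)<0$ for all $j$. For $0<\eps<1/2$, a deterministic algorithm computes rational numbers
\[
\underline v\le\vol(\K)\le\overline v\le(1+\eps)\,\underline v
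\]
in time

{\rm(a)} $\exp((m\eps^{-1}\log L)^C)$ in general;

{\rm(b)} $\exp(\log^C(L/\eps))$ if $m=1$.
\end{thm}

\begin{proof}
It suffices to obtain relative error $C\eps$ for small $\eps$. If $m\ge2$, add the redundant constraint $|x|^2-2n\le0$ and increase $m$ by one. In both cases $\beta\cdot g$ is admissible for $\beta\in(0,\infty)^m$, and it satisfies the growth condition of Theorem \ref{th-integral} with a radius of polynomial bit length. For $m=1$ this follows from convexity and the boundedness of $\K$.

\smallskip\noindent{\em Step 1: reduction to a density on $\R^m$.}
The function $v(t)=\vol\{x:g_j(x)\le t_j\text{ for all }j\}$ is log-concave, by the Brunn--Minkowski inequality. Put
\[
\Psi(\beta)=\log\int_{\R^m}e^{-\beta\cdot t}v(t)\,dt=\log\int_{\R^n}e^{-\beta\cdot g(x)}dx-\sum_j\log\beta_j.
\]
This function is convex, and it is $+\infty$ outside the open positive orthant. Let $X$ have density proportional to $e^{-\beta\cdot g}$, and let $E_1,\ldots,E_m$ be independent standard exponential variables. The vector with coordinates $\Xi_j=g_j(X)+E_j/\beta_j$ has the log-concave density $w(t)=e^{-\Psi(\beta)-\beta\cdot t}v(t)$. Thus
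\begin{equation}\label{tilt}
\vol(\K)=e^{\Psi(\beta)}w(0).
\end{equation}
Theorem \ref{th-integral} evaluates $\Psi$ and makes the law of $X$ round. For $\theta\in\R^m$, write
\[
\theta\cdot\Xi=p_\theta(X)+\sum_j\theta_j(E_j-1)/\beta_j.
\]
The polynomial $p_\theta$ has degree at most $D$, and $\|p_\theta(X)\|_2\le\|\theta\cdot\Xi\|_2$. So Theorem \ref{th-core} and (\ref{moments}) give the characteristic function and the second moments of $\Xi$.

\smallskip\noindent{\em Step 2: choice of $\beta$.}
Strict feasibility gives $r=2^{-L^C}$ such that $v(t)\ge r$ whenever all $t_j\ge-r$. Hence $e^{\Psi(\beta)}\ge r\prod_j(e^{r\beta_j}/\beta_j)$. On the other hand, $\Psi\le L^C$ at a point whose coordinates all equal a small enough number $2^{-L^C}$. The minimum of $\Psi$ is therefore attained in a box $[2^{-L^C},2^{L^C}]^m$. On a box with half the lower and twice the upper endpoint, $|\Psi|\le2^{L^C}$. By convexity, $\Psi$ has Lipschitz constant at most $2^{L^C}$ on the first box.

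Minimize $\Psi$ by nested ternary searches, one for each coordinate, with $k=(L+\log(1/\eps))^C$ steps each. If the values of a convex function are known to within $\eta$, one step raises the minimum over the retained interval by at most $2\eta$. Errors are thus multiplied by $O(k)$ at each level. With $(Ck)^m$ evaluations of accuracy $(\eps/m)^2(Ck)^{-m}$, we find $\beta$ such that $\Psi(\beta)\le\min\Psi+(\eps/m)^2$.

Let $\bar t$ and $\Gamma$ be the mean and covariance of $\Xi$. By (F2), for $|u|\le c$,
\[
\Psi(\beta-\Gamma^{-1/2}u)-\Psi(\beta)=\log\E e^{u\cdot\Gamma^{-1/2}\Xi}\le u\cdot\Gamma^{-1/2}\bar t+C|u|^2.
\]
It follows that $|\Gamma^{-1/2}\bar t|\le C\eps/m$.

\smallskip\noindent{\em Step 3: normalization.}
The matrix $\Gamma'=\E\Xi\Xi^T$ lies between $\operatorname{diag}(\beta_j^{-2})$ and $2^{L^C}I$. Start with $A=2^{L^C}I$. Given $A\succeq\Gamma'$, compute $A^{-1/2}\Gamma'A^{-1/2}$ to within $1/20$ in operator norm, add $I/10$, and transform back. This gives $A'$ with $\Gamma'\preceq A'\preceq\Gamma'+A/5$, with room for rounding. After $L^C$ rounds, $\Gamma'\preceq A\preceq2\Gamma'$. Square roots may be replaced by rational approximations throughout.

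Let $f$ be the density of $A^{-1/2}\Xi$. Its mean has norm at most $C\eps/m$, and its covariance lies between $I/3$ and $I$. By (\ref{tilt}), it remains to find $f(0)$. Steps 1--3 take time $\exp((m\log(L/\eps))^C)$.

\smallskip\noindent{\em Step 4: Fourier inversion.}
Let $\sigma=c(\eps/m)^2$. By (F5), $f(0)\ge e^{-Cm}$, and convolution with $N(0,\sigma^2I)$ changes $f(0)$ by a factor $1+O(\eps)$. Indeed, outside the radius $C\sigma\sqrt{m+\log(1/\eps)}$ this Gaussian has mass at most $\eps e^{-Cm}$, and inside it $\log f$ varies by $O(\eps)$. The value of the convolution at $0$ is
\[
(2\pi)^{-m}\int_{\R^m}\hat f(\theta)e^{-\sigma^2|\theta|^2/2}d\theta,\qquad\hat f(\theta)=\E e^{\ii\theta\cdot A^{-1/2}\Xi}.
\]
We need absolute accuracy $\eps e^{-Cm}$. We may restrict the integral to $|\theta|\le\Theta=(Cm/\eps)^4$. The integrand has a bounded Lipschitz constant, so a grid of mesh $\eps(C\Theta)^{-m}$ suffices, with values of the same accuracy. Theorem \ref{th-core} computes these values. This proves (a).

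\smallskip\noindent{\em Step 5: one constraint.}
Let $m=1$ and $\ell=\log(L/\eps)$, and let $C_2$ be a large constant. If $n\le\ell^{C_2}$, round $\K$ by the ellipsoid method \cite{gls} and count the points of a grid. This takes time $(n/\eps)^{Cn}L^C$, which is within the bound.

Suppose that $n>\ell^{C_2}$. We claim that $|\hat f(\theta)|\le\eps^5$ for $|\theta|>\ell^{C_2}$. Step 4 then needs only the frequencies $|\theta|\le\ell^{C_2}$, and (b) follows.

Let $V=\beta g_1$, written in isotropic coordinates, and let $a=\E|\nabla V|^2=\tr M$. Theorem \ref{th-curv}, (F1), (\ref{bochner}) and (\ref{product}) give
\[
n\le a\lesssim n,\qquad\Var V\lesssim n,\qquad\Var|\nabla V|^2\lesssim n,\qquad\E(\LL V)^2\lesssim n.
\]
Since $\beta\Xi=V(X)+E_1$, we have $|\hat f(\theta)|\le|\E e^{\ii uV}|$, where $u=\theta/(\beta\sqrt A)$ satisfies $|\theta|\lesssim|u|\sqrt n$. For a polynomial $\phi$, integration by parts gives $\E\phi e^{\ii uV}=\E(\mathcal A\phi)e^{\ii uV}$, where
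\[
\mathcal A\phi=\Big(1-\frac{|\nabla V|^2}a\Big)\phi+\frac{\ii}{ua}\,(\nabla\phi\cdot\nabla V+\phi\,\LL V).
\]
The operator $\mathcal A$ raises the degree by at most $2D$. If $\deg\phi\le2Dk$, then (\ref{product}) and Corollary \ref{markov} give
\[
\|\mathcal A\phi\|_2\lesssim k^C\big(n^{-1/2}+|\theta|^{-1}\big)\|\phi\|_2.
\]
Take $k=\lceil5\log_2(1/\eps)\rceil$. For large $C_2$, the factor multiplying $\|\phi\|_2$, including the logarithms, is at most $1/2$. Hence $|\hat f(\theta)|\le\|\mathcal A^k1\|_2\le\eps^5$.
\end{proof}

\section{Examples and discussion}\label{discussion}

\subsection{Polynomial norms}

After a scaling, Theorem \ref{th-volume}(b) applies to the unit ball of any norm whose fourth power is a rational polynomial. Sections of the Schatten $4$-ball are examples. It also applies to
\[
\K=\Big\{x:\ \sum_{i=1}^N(a_i\cdot x+b_i)^p\le1\Big\}
\]
when $p$ is even and fixed, the $a_i$ span $\R^n$, and $\sum_ib_i^p<1$. These sets parametrize affine sections of the $\ell_p^N$ ball of any dimension and codimension.

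\subsection{Partition functions}

Theorem \ref{th-integral} applies to $V(x)=\sum_ix_i^4+x^TAx+b\cdot x$ for every $A\succeq0$. The interactions may be dense, large and of mixed signs.

\subsection{One nonconvex quartic}

For $a\in\mathbb Z^n$ and a sufficiently small $\theta>0$ of polynomial bit length, let
\[
g(x)=\sum_ix_i^2(1-x_i)^2+(a\cdot x)^2-\theta.
\]
Then $g(0)<0$, and $\{g\le0\}\subset[-2,2]^n$. Every point of this set is within $C\sqrt\theta$, in each coordinate, of some $z\in\{0,1\}^n$ with $a\cdot z=0$. Near such a point,
\[
g(z+y)+\theta=(1+O(\sqrt\theta))\,(|y|^2+(a\cdot y)^2).
\]
The volume is thus the number of these $z$ times a known quantity, up to a factor close to $1$. Relative error $1/10$ decides whether a nonzero solution exists, which is the subset sum problem. So convexity cannot be removed from Theorem \ref{th-volume} unless NP has quasi-polynomial algorithms.

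\section{Concluding Remarks}

For few constraints from class (Q) or (P), the algebraic description of a convex set can replace random sampling at quasi-polynomial cost. The exponents in our bounds are large, and we do not claim a practical method. The results are also not a convergence estimate for the hierarchy of \cite{hls}.

Two questions remain. First, the special form of the polynomials enters only through Theorem \ref{th-curv}. A proof of that theorem for all convex polynomials of a fixed degree would extend Theorems \ref{th-integral} and \ref{th-volume} to them; we have not obtained one. Second, the bound in Theorem \ref{th-volume}(a) is of no use when $m\ge n$, so it says nothing new about polytopes.

\end{document}
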